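# A Short Proof of the Approximate Pareto Guarantee for Submodular Utility and Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Many selection problems in data mining trade a monotone submodular utility against an additive cost. Vombatkere and Terzi proposed the FC-Greedy algorithm for describing this tradeoff. Their main theorem states that it returns a $\big((1-\frac1e)(1-\varepsilon),\,(1+\varepsilon)O(\log n)\big)$-approximate Pareto frontier of polynomial size. They derive it from guarantees for greedy maximization, greedy covering, and greedy with two enumerated items.

We give a short, self-contained proof for the same algorithm. It examines one greedy run and one item that the run leaves out, and combines two linear inequalities. It uses no enumeration argument, covering bound, or recurrence. It yields the stronger factors $\big(1-\frac1\lambda,\frac{\lambda}{1-\varepsilon}\big)$ for all $\lambda>1$ at once, even when the algorithm uses no seeds.

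## 1 Introduction

Hiring a team, seeding a social network, and assembling a list of recommendations all involve paying for items whose benefits overlap. When the budget is not known in advance, one wants a short list of solutions that serves every budget reasonably well. Vombatkere and Terzi [10] formalized such a list as an $(\alpha_1,\alpha_2)$-approximate Pareto frontier.

We take their guarantee for FC-Greedy [10, Proposition 3] as their main theorem, since it is their only result with instance-independent factors for arbitrary monotone submodular utilities and linear costs. They obtain it by combining their results for two special cases with the discretization of Papadimitriou and Yannakakis [8] and the knapsack theorem of Feldman, Nutov and Shoham [2]. The details are deferred to an extended version, which we have not seen.

In this paper, we prove the theorem directly from the definition of submodularity. The difficulty in the knapsack theorem is that a valuable item of the optimum may stop fitting early in the greedy run. A frontier algorithm tries many budgets, so we can compare each solution with a run whose budget is a few times larger than that solution's cost. Every item of the solution then remains available until most of the budget is spent. If greedy passes over such an item for that long, either the item adds little or greedy has already collected a lot.

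Propositions 1 and 2 make this precise and constitute the proof. Section 5.2 treats separately the extreme case in which $\varepsilon$ tends to $1$.

## 2 Related Work

**Submodular Maximization with Constraints.** The ratio $1-1/e$ is due to Nemhauser, Wolsey and Fisher [7] for cardinality constraints. For a knapsack, it was obtained by enumerating three items [5, 9], and later two [2, 6]. The shortest two-item analysis we know is that of [2, Lemmas 4–6]. It bounds the gain of each step, unrolls a recurrence against the optimum with one item removed, and charges that item to a carefully chosen pair. Together with rounding to the grid, it gives FC-Greedy the factors $\big(1-\frac1e,\frac1{1-\varepsilon}\big)$. Our proof needs neither the recurrence, the removed item, nor the pair. It pays a factor $e$ in cost, which is well within what the theorem allows.

**Bicriteria Guarantees.** A greedy algorithm can reach a $1-\eta$ fraction of the optimum while exceeding the budget by a factor of $1+\ln(1/\eta)$; see Goyal et al. [3] and Feldman and Kuhnle [1, Theorem 4.32]. The idea that extra budget can replace enumeration comes from this line of work. Its tradeoff is sharper than ours, and it rests on the geometric decay of the remaining deficit, which we do not need to track.

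**Density Arguments.** Bounding both the collected utility and the missing utility by a single density is a standard way to prove ratios such as $1/3$ or $1/2$. The closest instances we know are the analysis of greedy plus the best singleton in Jiang et al. [4, Lemma 3], and the proof in [2, Theorem 7] of the guarantee of Yaroslavtsev, Zhou and Avdiukhin [11]. Proposition 1 is this argument with unequal budgets, and we do not claim the technique as new. Our contribution is to show that it alone proves the frontier theorem, including the factor $1-1/e$.

## 3 Preliminaries

Solutions are subsets of a ground set $\mathcal V$ of $n$ items.

**Utility and Cost.** The utility $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone and submodular. That is, the gain $f(v\mid S)=f(S\cup\{v\})-f(S)$ is non-negative and does not increase as $S$ grows. The cost is $c(S)=\sum_{v\in S}w_v$, with all $w_v\ge0$. We assume that neither $f$ nor $c$ is identically zero.

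The *density* of $v\notin S$ is $f(v\mid S)/w_v$, taken to be $+\infty$ if $w_v=0$. If every item of $T\setminus S$ has density at most $\rho<\infty$ with respect to $S$, then

$$
f(T)\;\le\; f(S\cup T)\;\le\; f(S)+\sum_{v\in T\setminus S}f(v\mid S)\;\le\; f(S)+\rho\,c(T\setminus S). \tag{1}
$$

**Greedy Primitive.** Given a budget $B$, an item $v\notin S$ *fits* into $S$ if $c(S)+w_v\le B$. A greedy run starts from a seed set and adds a densest item among those that fit, until none fits. Ties are broken arbitrarily. (The restriction to items that fit is stated in the text of [10, Section 3] and left implicit in its pseudocode.)

We write $G_B$ for the result of the run with budget $B$ and the empty seed.

**Pareto Frontiers.** One solution *dominates* another if it has no less utility and no greater cost, and is strictly better in one of the two. The undominated solutions form the *Pareto frontier*. *Pruning* a list deletes every member that is dominated by another member.

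## 4 The Pareto-$\langle f,c\rangle$ Problem

The problem asks for a family of polynomial size with the following property.

**Definition 1** ([10]). A family $\mathcal P$ of solutions is an *$(\alpha_1,\alpha_2)$-approximate Pareto frontier* if, for each $T$ on the Pareto frontier, some $S\in\mathcal P$ satisfies
$$f(S)\ge\alpha_1 f(T)\qquad\text{and}\qquad c(S)\le\alpha_2\,c(T).$$

A solution of cost zero can be matched only at cost zero, which no geometric grid reaches. We therefore count the possibly empty set $\{v:w_v=0\}$ among the candidates of every algorithm. It matches all solutions of cost zero, so the proofs consider only $c(T)>0$.

## 5 Computing Approximate Pareto Frontiers

### 5.1 Analysis for Pareto-$\langle f,\texttt{Linear}\rangle$

**Unit Costs.** This special case shows the idea. Let $S$ be the greedy solution after $k$ steps, and let $\rho$ be the largest gain still available. Each step gained at least $\rho$, so $f(S)\ge k\rho$. By (1), every $T$ satisfies $f(T)\le f(S)+|T|\rho$. Hence $f(T)\le(1+|T|/k)f(S)$.

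**General Costs.** With unequal weights, we count only the steps taken while the relevant item still fits.

**Proposition 1.** *If every item of $T$ has weight at most $m$, and $m<B$, then*
$$f(T)\le\Big(1+\frac{c(T)}{B-m}\Big)f(G_B).$$

*Proof.* Write $S=G_B$. If $T\subseteq S$, monotonicity suffices. Otherwise, let $u$ be a densest item of $T\setminus S$ with respect to $S$, and let $\rho$ be its density. The run has ended, so $u$ does not fit into $S$. In particular $w_u>0$, and $\rho$ is finite. By (1),

$$f(T)\le f(S)+\rho\,c(T). \tag{2}$$

Let $A$ be the first set of the run into which $u$ does not fit, so that $c(A)>B-m$. Whenever an item $v\in A$ was chosen, $u$ still fit, and by submodularity its density was at least $\rho$. Hence adding $v$ gained at least $\rho w_v$. Summing over $A$,

$$f(S)\ge f(A)\ge\rho\,c(A)\ge\rho\,(B-m). \tag{3}$$

Substituting this bound on $\rho$ into (2) proves the claim. ∎

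**The FC-Greedy Algorithm.** Fix $\varepsilon\in(0,1)$. Let $c_{\min}$ and $f_{\min}$ be the least positive values of $c$ and $f$, and let $c_{\max}=c(\mathcal V)$ and $f_{\max}=f(\mathcal V)$. The grids of [10], with $j$ ranging over the non-negative integers, are

$$
\begin{aligned}
\mathcal B_\varepsilon&=\{c_{\min}\}\cup\{c_{\max}(1-\varepsilon)^j:\ c_{\max}(1-\varepsilon)^j\ge c_{\min}\},\\
\mathcal K_\varepsilon&=\{f_{\max}\}\cup\{f_{\min}(1+\varepsilon)^j:\ f_{\min}(1+\varepsilon)^j\le f_{\max}\}.
\end{aligned}
$$

Given a seed size $\tau$, FC-Greedy has three steps.

1. **C-Greedy.** For each $B\in\mathcal B_\varepsilon$, run greedy with budget $B$ from every seed of size at most $\tau$ and cost at most $B$. Keep a result of largest utility.
2. **F-Greedy.** For each $K\in\mathcal K_\varepsilon$, run greedy with utility target $K$ and no budget from every seed of size at most $\tau$. Keep one result. How it is selected matters only in Section 5.2.
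3. Prune the candidates and return the remaining family $\mathcal P$.

We use two immediate facts.

- **(a)** For each $B\in\mathcal B_\varepsilon$, some member of $\mathcal P$ has cost at most $B$ and utility at least $f(G_B)$. Indeed, Step 1 tries the empty seed, and every pruned candidate is dominated by a surviving one.
- **(b)** For $x\ge c_{\min}$, the largest grid budget $B\le x$ either equals $c_{\max}$ or exceeds $(1-\varepsilon)x$. Indeed, consecutive budgets differ by a factor of at most $1/(1-\varepsilon)$.

**Proposition 2.** *For every $\tau\ge0$ and $\lambda>1$, the output $\mathcal P$ of FC-Greedy is a $\big(1-\frac1\lambda,\frac{\lambda}{1-\varepsilon}\big)$-approximate Pareto frontier. Its size is*
$$O\Big(1+\frac1\varepsilon\log\frac{c_{\max}}{c_{\min}}+\frac1\varepsilon\log\frac{f_{\max}}{f_{\min}}\Big).$$

*Proof.* Each grid point contributes one candidate, which gives the size bound.

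Let $c(T)>0$, and let $B$ be the largest grid budget not exceeding $\lambda c(T)/(1-\varepsilon)$. By (a), it suffices to show that $f(G_B)\ge(1-\frac1\lambda)f(T)$. If $B=c_{\max}$, then $G_B=\mathcal V$ and we are done. Otherwise $B>\lambda c(T)$ by (b), and Proposition 1 with $m=c(T)$ gives
$$f(G_B)\ge\Big(1-\frac{c(T)}{B}\Big)f(T)\ge\Big(1-\frac1\lambda\Big)f(T).\qquad∎$$

Taking $\lambda=e$ gives the factors $\big(1-\frac1e,\frac{e}{1-\varepsilon}\big)$. The cost factor is a constant for each fixed $\varepsilon$, and it is below $6$ for all $\varepsilon\le\frac12$. This proves the main theorem, without the loss of $1-\varepsilon$ in utility and without the logarithm in cost.

**Theorem** ([10, Proposition 3]). *With grids $\mathcal K_\varepsilon,\mathcal B_\varepsilon$ and seed size $\tau=2$, the output of FC-Greedy has polynomial size and is a $\big((1-\frac1e)(1-\varepsilon),\,(1+\varepsilon)O(\log n)\big)$-approximate Pareto frontier.*

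*Discussion.* The number $e$ enters only through the choice of $\lambda$. Choosing $\lambda=\ln n$ for $n\ge3$ shows that the logarithmic cost allowed by the theorem already buys a $1-1/\ln n$ fraction of the utility.

The other guarantee for general linear costs in [10], Proposition 4 there, depends on the instance. It concerns ParetoGreedy, which records all intermediate sets of runs that always add a densest remaining item. For that statement we have nothing simpler than the classical recurrence [5, 7, 9], which we recall for completeness.

Let $S_0\subseteq T$ be a seed with $f(S_0)=\beta f(T)$ and $C=c(T\setminus S_0)>0$. Put $D(A)=\max\{f(T)-f(A),0\}$. When the run adds $v$ to $A$, inequality (1) gives $f(v\mid A)\ge w_vD(A)/C$, and so $D(A\cup\{v\})\le e^{-w_v/C}D(A)$. Multiplying these bounds shows that a recorded set of cost $c(S_0)+\gamma C$ has utility at least $\big(1-(1-\beta)e^{-\gamma}\big)f(T)$. Its cost is at most $c(T)$ when $\gamma\le1$.

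### 5.2 Analysis for Very Coarse Grids

One might ask for the constant in $O(\log n)$ to stay bounded even as the accuracy parameter $\varepsilon$ tends to $1$. The answer depends on Step 2. The text of [10] describes that step as minimizing cost subject to $f(S)\ge K$, whereas its pseudocode keeps the run of largest utility. Under the first rule, Proposition 1 gives a uniform constant.

**Proposition 3.** *Suppose that $\tau\ge1$, and that Step 2 stops each run once $f(S)\ge K$ and keeps a cheapest result. Then, for every $\varepsilon\in(0,1)$, the family $\mathcal P$ is a $\big(\frac23(1-\varepsilon),12\big)$-approximate Pareto frontier.*

*Proof.* Let $c(T)>0$, and let $M$ be the largest utility of a member of $\mathcal P$ with cost at most $12c(T)$. Let $B$ be the largest grid budget not exceeding $12c(T)$. Then $f(G_B)\le M$ by (a). If $B=c_{\max}$, we are done. Otherwise, (b) gives
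$$r:=\frac{2c(T)}{B}<\frac1{6(1-\varepsilon)}.$$

Let $L$ consist of the items of $T$ with weight at most $B/2$. Then $|T\setminus L|\le r$, and Proposition 1 with $m=B/2$ gives $f(L)\le(1+r)M$.

Every $u\in T$ satisfies $f(\{u\})\le2M$. Indeed, if $f(\{u\})>0$, some target $K$ lies between $f(\{u\})/2$ and $f(\{u\})$. The seed $\{u\}$ already meets it, so Step 2 keeps a solution of utility at least $K$ and cost at most $w_u\le c(T)$.

By submodularity and non-negativity,
$$f(T)\le f(L)+\sum_{u\in T\setminus L}f(\{u\})\le(1+3r)M\le\frac{3M}{2(1-\varepsilon)}.\qquad∎$$

Since $\frac23>1-\frac1e$, this gives the theorem with one constant for all $\varepsilon\in(0,1)$.

Under the largest-utility rule, no such constant exists. Take three items $a,b,z$ with weights $1,2,W$ and additive utilities $1,W^2,2$, where $W\ge4$. Let $\tau=2$ and $1-\varepsilon=1/(W+3)$. Step 1 produces only $\{a\}$ and $\mathcal V$. Every set kept in Step 2 has utility at least $f(\{b,z\})$, and hence contains $z$. Thus every output without $z$ has utility at most $1<(1-\frac1e)(1-\varepsilon)W^2$. Matching the Pareto point $\{b\}$ therefore requires a cost factor of at least $W/2$, although $n=3$. Under this rule the constant must depend on $\varepsilon$ near $1$, as it does in Proposition 2.

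## 6 Conclusion

The FC-Greedy guarantee follows from comparing each solution with one unseeded greedy run at a larger budget. The densest omitted item bounds the missing utility from above and the collected utility from below, and eliminating its density proves the theorem. For every fixed $\varepsilon$, neither the seeds nor the utility grid is needed, and the cost factor is constant.

## References

[1] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

[2] M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. *Algorithmica* 85, 2023. Numbering follows arXiv:2007.04937.

[3] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. *Social Network Analysis and Mining* 3, 2013.

[4] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

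[5] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters* 70, 1999.

[6] A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. *Operations Research Letters* 49, 2021. arXiv:2102.12879.

[7] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 1978.

[8] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[9] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32, 2004.

[10] K. Vombatkere and E. Terzi. Approximate Pareto frontiers for submodular utility and cost tradeoffs. *CIKM*, 2026. arXiv:2602.15964.

[11] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. *AISTATS*, 2020. arXiv:1910.05646.
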